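\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The NTK loss curve determines the worst-case error\\ of the NTK approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lazy training with the square loss, a model is rescaled by a large factor $\alpha$. Boix-Adser\`a and Littwin proved that the neural tangent kernel (NTK) approximation then has error $O(T/\alpha)$ at time $T$, which is optimal among bounds that use only the initial loss. We find the worst-case error, up to universal constants, for every loss curve of the linearized model, every $\alpha$ and every $T\in[0,\infty]$. Our bound implies theirs and stays informative beyond their horizon $T\asymp\alpha$. For example, a fixed model follows its linearization at least until a time of order $\alpha\log\alpha$, for which we find the sharp constant. We also answer their question about the dynamics at time $T=C\alpha$.
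\end{abstract}

\section{Introduction}

The NTK approximation \cite{jacot} replaces a neural network by its first-order expansion at initialization. Training then becomes a kernel method, whose progress can be computed from the spectrum of the kernel and its alignment with the target. Such computations are most interesting at long times, when small eigenvalues come into play. These are also the times at which the approximation is hardest to justify. The best general guarantee that we know, due to Boix-Adser\`a and Littwin \cite{BL}, gives the same horizon to every kernel and every target of a given size. This leads to our question:
\begin{center}
\textit{Given the loss curve that the NTK predicts, how long can the prediction be trusted?}
\end{center}

\subsection{The lazy training setting}

\paragraph{Rescaling the model}
We use the framework of Chizat, Oyallon and Bach \cite{COB}. Let $\cF$ be a separable Hilbert space, $h:\R^p\to\cF$ a $C^1$ model, and $R(y)=\frac12\|y-y^*\|^2$ the square loss. For a scale $\alpha>0$, the weights follow
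\begin{equation}\label{eq:flow}
\frac{dw}{dt}=-\frac1{\alpha^2}\nabla_w R(\alpha h(w)),\qquad w(0)=w_0 .
\end{equation}
Throughout, $Dh$ is $L$-Lipschitz, with $L>0$, on the ball of radius $\rho\in(0,\infty]$ around $w_0$. We allow $p=\infty$, meaning weights in $\ell^2$. We take the flow to be defined for all $t\ge0$, which is automatic if $p<\infty$ or $\rho=\infty$.

\paragraph{NTK approximation}
Let $\bar h(w)=h(w_0)+Dh(w_0)(w-w_0)$, and let $\bar w(t)$ solve \eqref{eq:flow} with $\bar h$ in place of $h$. The error of the approximation up to time $T$ is
\[
\err(T)=\sup_{0\le t\le T}\|\alpha h(w(t))-\alpha\bar h(\bar w(t))\| .
\]
Write $K_0=Dh(w_0)Dh(w_0)^\top$ for the kernel and $r_0=y^*-\alpha h(w_0)$ for the initial residual. Let $\mu$ be the spectral measure of $K_0$ at $r_0$, so that $\mu(\Lambda)$ is the squared norm of the component of $r_0$ with eigenvalues in $\Lambda$. The \emph{NTK loss curve} is
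\[
\bar R(t)=R(\alpha\bar h(\bar w(t)))=\frac12\int e^{-2\lambda t}\,d\mu(\lambda).
\]

\paragraph{The known bound}
Put $R_0=\bar R(0)$, $\eps=L/\alpha$ and $\kappa=\eps T\sqrt{R_0}$.

\begin{proposition}[Theorems 1.2 and 1.3 of \cite{BL}]\label{prop:BL}
If $T\le\alpha^2\rho^2/R_0$, then $\err(T)\le\min(6\kappa,\sqrt8)\sqrt{R_0}$. For all values of $\alpha,T,L,R_0$, some model has $\err(T)\ge\frac15\min(\kappa,1)\sqrt{R_0}$.
\end{proposition}

The model in this lower bound has $K_0=1/T$. It therefore leaves open how large the error can be for other loss curves. Once $\kappa\ge1$, the upper bound is the trivial one.

\subsection{Our results}

Our bound involves the area under the loss curve, and the part of that area above the current loss:
\[
I(t)=\int_0^t\bar R(s)\,ds,\qquad S(t)=\int_0^t\big(\bar R(s)-\bar R(t)\big)\,ds .
\]
It also involves a version of $\kappa$ built from the current loss, and a truncated time:
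\[
\bar\kappa(t)=\eps t\sqrt{2\bar R(t)},\qquad \tau(t)=\frac{t}{\max(1,\bar\kappa(t))}.
\]
Define
\begin{equation}\label{eq:E}
\Phi(t)=\eps\, e^{\bar\kappa(t)}\sqrt{I(\tau(t))\,S(\tau(t))},\qquad
\cE(T)=\sup_{0\le t\le T}\min\Big(\Phi(t),\sqrt{\bar R(t)}\Big).
\end{equation}

\begin{theorem}[Error bound from the loss curve]\label{thm:upper}
Let $T\in[0,\infty]$. Suppose that $T\le\alpha^2\rho^2/R_0$, or that $\alpha\ge\sqrt{R_0}/(L\rho^2)$. Then
\[
\err(T)\le 250\,\cE(T).
\]
\end{theorem}

This bound is attained, up to a universal constant, for every loss curve and every time.

\begin{theorem}[Converse to Theorem~\ref{thm:upper}]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $A:\R^p\to\cF$ be any bounded linear map, and let $r_0\in\cF$, $\alpha,L>0$ and $T\in[0,\infty]$. There are a model $h:\R^{p+2}\to\cF\oplus\R$ with $Dh$ globally $L$-Lipschitz, an initialization and a target, such that the linearized residual at every time $t$ is $(e^{-tAA^\top}r_0,0)$, and
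\[
\err(T)\ge c\,\cE(T).
\]
\end{theorem}

Thus $\cE(T)$ is the order of the worst-case error among all models with loss curve $\bar R$ and constant $L$. We next evaluate it for a curve that does not depend on $\alpha$, as is the case for a fixed model with $h(w_0)=0$ and a fixed target.

\begin{corollary}[Sharp rates and horizons]\label{cor:rates}
Let $\bar R$ be a nonconstant loss curve with limit $R_\infty$. Suppose either that $\bar R(t)-R_\infty\asymp t^{-\beta}$ for $t\ge1$ and some $\beta\in(0,1)$, or that $\bar R-R_\infty$ is integrable, in which case put $\beta=1$. For $\alpha,T\ge1$, with constants depending only on $\bar R$ and $L$,
\[
\cE(T)\asymp
\begin{cases}
\min\big(T^{1-\beta}/\alpha,\ \alpha^{-\beta/(2-\beta)}\big)&\text{if }R_\infty=0,\\[3pt]
\min\big(\alpha^{-1}\min(T,\alpha)^{1-\beta/2}\,e^{L\sqrt{2R_\infty}\,T/\alpha},\ 1\big)&\text{if }R_\infty>0.
\end{cases}
\]
\end{corollary}

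If $R_\infty=0$, the approximation is therefore valid uniformly in time. If $R_\infty>0$, the worst-case error tends to zero as $\alpha\to\infty$ exactly when $(T-T_\alpha)/\alpha\to-\infty$, where
\begin{equation}\label{eq:horizon}
T_\alpha=\frac{\beta}{2L\sqrt{2R_\infty}}\;\alpha\log\alpha .
\end{equation}
When $p<\infty$ the kernel has finite rank, so $\beta=1$. Appendix~\ref{app:example} gives a two-parameter model, independent of $\alpha$ and $T$, whose approximation fails at time $T_\alpha+O(\alpha)$.

The paper \cite{BL} closes by asking for a description of the dynamics at the edge of the lazy regime, where $T$ is a large constant multiple of $\alpha$. The next result says exactly when the NTK approximation is still guaranteed there. The one after it gives an approximation that works for every loss curve, if $h$ has one more bounded derivative.

\begin{corollary}[Validity at the edge]\label{cor:edge}
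Fix $C,L>0$, and consider a sequence of loss curves with $R_0$ bounded and $\alpha\to\infty$. Then $\cE(C\alpha)\to0$ if and only if $\mu\big([\frac1{M\alpha},\frac M\alpha]\big)\to0$ for every fixed $M>1$. In particular, the condition does not depend on $C$.
\end{corollary}

\begin{proposition}[Dynamics at the edge]\label{prop:quad}
Suppose also that $D^2h$ is $L_2$-Lipschitz on the ball of radius $\rho$. Let $\tilde h$ be the second-order Taylor polynomial of $h$ at $w_0$, and let $\tilde w$ solve \eqref{eq:flow} for $\tilde h$. For $T\le\alpha^2\rho^2/R_0$,
\[
\|\alpha h(w(T))-\alpha\tilde h(\tilde w(T))\|\le(1+\kappa)e^{\sqrt2\kappa}\,L_2\,(TR_0)^{3/2}/\alpha^2 .
\]
At $T=C\alpha$, with $C,L,L_2,R_0$ fixed, this is $O(\alpha^{-1/2})$.
\end{proposition}

\paragraph{Comparison to \cite{BL}}
If $\bar\kappa(t)\le1$, then $\Phi(t)\le e\,\eps I(t)$. If $\bar\kappa(t)>1$, then $\sqrt{\bar R(t)}\le\sqrt2\,\eps t\bar R(t)\le\sqrt2\,\eps I(t)$. Hence
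\begin{equation}\label{eq:simple}
\cE(T)\le e\,\frac L\alpha\int_0^T\bar R(t)\,dt\le e\,\kappa\sqrt{R_0}.
\end{equation}
Also $\cE(T)\le\sqrt{R_0}$. So Theorem~\ref{thm:upper} implies the upper bound of Proposition~\ref{prop:BL} up to a constant, and it needs no restriction on $T$ once $\alpha\ge\sqrt{R_0}/(L\rho^2)$. The first step of our proof also lowers the constant $6$ to $\sqrt2$ (Proposition~\ref{prop:warm}). For a fixed model with $p<\infty$ and $h(w_0)=0$, the error for $1\le T\le\alpha$ improves from $O(T/\alpha)$ to $O(\sqrt T/\alpha)$, and the horizon moves from $o(\alpha)$ to \eqref{eq:horizon}. Like \cite{BL}, we assume nothing about the conditioning of $K_0$ or the Lipschitz constant of $h$.

\subsection{Additional related literature}

\paragraph{Bounds that use the spectrum}
Linearization bounds valid for all time are known when $K_0$ has a positive smallest eigenvalue \cite{COB,lee,BMR}. The quantity $\ip{r_0}{K_0^{-1}r_0}=4I(\infty)$, which appears in \eqref{eq:simple} at $T=\infty$, is the complexity measure of \cite{arora}. Alignment between the target and the large eigenvalues is exploited in \cite{oymak,bowman}. The papers \cite{nitanda,nguyen} give sufficient widths for two-layer networks under source conditions. These results are upper bounds for particular kernels or architectures. We know of no earlier bound that is matched for each loss curve.

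\paragraph{Other works on the NTK approximation}
Training of higher-order Taylor polynomials was studied in \cite{bai}, with an error bound for two-layer networks over a fixed time interval. Classification losses are treated in \cite{yu,plenk}. Two ideas in our proof have precedents. The near-convexity of the training loss is used for stability estimates in \cite{RK}, and weighting an energy by time is a classical device for convex gradient flows \cite{brezis}.

\section{Application to neural networks}\label{sec:nn}

Let $P$ be a population or empirical distribution of pairs $(x,y)$ with $\|x\|\le1$ and $\E y^2<\infty$. Take $\cF=L^2(P)$, with the label $y$ as target. For even $m$, let
\[
f_w(x)=\frac1{\sqrt m}\sum_{i=1}^m s_i\,\sigma(\ip{w_i}{x}),
\]
where $\sigma'$ is $1$-Lipschitz and bounded by $1$. The signs are frozen at $s_i=1$ and $s_{i+m/2}=-1$ for $i\le m/2$. We initialize $w_i=w_{i+m/2}$ by independent draws from a law $\pi$, so that $f_{w_0}=0$. We train $h(w)=f_w$ with $\alpha=1$. Since $\|\nabla_wf_w(x)-\nabla_wf_{w'}(x)\|\le m^{-1/2}\|w-w'\|$, we may take $\eps=m^{-1/2}$ and $\rho=\infty$.

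Let $f^*(x)=\E[y\mid x]$, and let $R^*=\frac12\E(y-f^*(x))^2$ be the noise level.

\begin{corollary}[Two-layer networks]\label{cor:nn}
Suppose that $f^*$ has norm at most $M$ in the reproducing kernel Hilbert space of the infinite-width NTK. That is, $f^*(x)=\int\sigma'(\ip\theta x)\ip{b(\theta)}{x}\,d\pi(\theta)$ with $\int\|b\|^2d\pi\le M^2$. Then with probability at least $1-\eta$, for all $T\ge0$,
\[
\err(T)\le C\sqrt{\frac{1+R^*T}{m}}\;\exp\Big(T\sqrt{2R^*/m}\Big),
\]
where $C$ depends only on $M^2/\eta$.
\end{corollary}

The proof is in Appendix~\ref{app:nn}. Proposition~\ref{prop:BL} gives $O(T/\sqrt m)$ here, which does not tend to zero at $T=\sqrt m$. Our bound is $O(m^{-1/4})$ at that time. It still tends to zero at $T=c\sqrt m\log m$ for any $c<1/(4\sqrt{2R^*})$. Without label noise, it is $O(m^{-1/2})$ at all times.

\section{Proof ideas}\label{sec:ideas}

\subsection{Proof ideas for Theorem~\ref{thm:upper}}

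We pass to the variables $u=\alpha(w-w_0)$ and $\bar u=\alpha(\bar w-w_0)$. With $A=Dh(w_0)$, write
\[
F(u)=\alpha h(w_0+u/\alpha)-\alpha h(w_0)=Au+N(u).
\]
Then $DF$ is $\eps$-Lipschitz on $\|u\|\le\alpha\rho$. The residuals are $r=r_0-F(u)$ and $\bar r=r_0-A\bar u$. The flows are $\dot u=J^\top r$ and $\dot{\bar u}=A^\top\bar r$, where $J=DF(u)$. We track the differences
\[
v=u-\bar u,\qquad B=J-A,\qquad \Delta=\bar r-r=Av+N(u),
\]
so that $\err(T)=\sup_{t\le T}\|\Delta(t)\|$. The loss decreases at rate $\|\dot u\|^2$. This gives the standard bounds \cite{COB,BL}
\begin{equation}\label{eq:move}
\int_0^t\|\dot u\|^2\le R_0,\qquad\|u(t)\|\le\int_0^t\|\dot u\|\le\sqrt{tR_0},
\end{equation}
which also hold for $\bar u$.

\paragraph{Proof of \cite{BL}}
The argument in \cite{BL} compares the operators that carry $r_0$ to $r(T)$ and to $\bar r(T)$, using product integrals. The comparison is in operator norm, so it discards the position of $r_0$ in the spectrum. We keep that information by working with the trajectories.

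\paragraph{First attempt: an energy identity for the outputs}
We have $\dot v=B^\top\bar r-J^\top\Delta$ and $\dot\Delta=J\dot v+B\dot{\bar u}$. Substituting the first equation into the second eliminates $J$:
\[
\tfrac12\tfrac{d}{dt}\|\Delta\|^2=\ip{B^\top\bar r-\dot v}{\dot v}+\ip{\Delta}{B\dot{\bar u}}.
\]
Maximizing over $\dot v$ gives
\begin{equation}\label{eq:key}
\tfrac{d}{dt}\|\Delta\|^2\le\tfrac12\|B\|^2\|\bar r\|^2+2\|B\|\,\|\dot{\bar u}\|\,\|\Delta\| .
\end{equation}
We integrate such inequalities with a well-known variant of Gr\"onwall's lemma.

\begin{lemma}\label{lem:gron}
Let $f,P,Q\ge0$, with $f^2$ absolutely continuous and $f(0)=0$. If $(f^2)'\le P+2Qf$ almost everywhere on $[0,t]$, then $f(t)\le(\int_0^tP)^{1/2}+\int_0^tQ$.
\end{lemma}
\begin{proof}
For $\eta>0$, put $G(s)=\eta+\int_0^tP+2\int_0^sQf$. Then $f^2\le G$ on $[0,t]$, so $(\sqrt G)'\le Q$. Integrate, and let $\eta\to0$.
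\end{proof}

\begin{proposition}\label{prop:warm}
If $T\le\alpha^2\rho^2/R_0$, then $\err(T)\le\sqrt2\,\kappa\sqrt{R_0}$.
\end{proposition}
\begin{proof}
By \eqref{eq:move}, $\|B(t)\|\le\eps\sqrt{tR_0}$. Apply Lemma~\ref{lem:gron} to \eqref{eq:key}. By $\|\bar r\|^2\le2R_0$ and Cauchy--Schwarz, each of the two resulting terms is at most $\eps TR_0/\sqrt2$.
\end{proof}

This argument is wasteful because the weights usually move much less than \eqref{eq:move} allows. In fact $\|\bar u(t)\|^2\asymp S(t)$.

\paragraph{Second attempt: weights and outputs together}
Fix $T$ and put $\gamma=\eps\|\bar r(T)\|$. Then $\bar\kappa(T)=\gamma T$ and $\tau=\tau(T)=\min(T,1/\gamma)$. Heuristically, the training loss has curvature at least $-\eps\|\bar r(t)\|$, so it can amplify a perturbation by $\exp(\eps\int_0^T\|\bar r\|)$. Three observations turn this into Theorem~\ref{thm:upper}.

First, as long as $\Phi(T)$ is small compared with $\sqrt{\bar R(T)}$, the exponent $\eps\int_0^T\|\bar r\|$ equals $\gamma T+O(1)$. This is why only the current loss appears in the exponent of \eqref{eq:E}.

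Second, a direct integration of \eqref{eq:key} involves the length of the path of $\bar u$, which can exceed $\|\bar u(T)\|$ by an unbounded factor. We use instead the functional
\[
\|v\|^2+\min(t,\tau)\|\Delta\|^2 .
\]
The derivative of $\|v\|^2$ contains the term $-2\|\Delta\|^2$, which absorbs the last term of \eqref{eq:key}.

Third, once $\Phi$ becomes comparable to $\sqrt{\bar R}$, both residuals are of order $\Phi$. Their norms never increase, so the error stays of that order forever.

\subsection{Proof ideas for Theorem~\ref{thm:lower}}

We add two weights $z$ and $\zeta$ that the linearized flow never moves. The motion of $u$ first pushes $z$ to size $\sqrt{S(\tau)}$. The weight $z$ has no linear effect on the output, so nothing damps it, and the remaining residual amplifies it at the full rate $\gamma$. Shortly before time $T$ it drives $\zeta$, which is read off by a new output coordinate. All three stages must fit within the Lipschitz constant $L$ exactly, since any loss would change the exponent. We achieve this with a difference of two convex functions.

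\section{Discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} identify what the loss curve and the constant $L$ imply about the error. A particular model may do better than the worst case. Our converse also adds one output coordinate, on which the initial residual is zero. It would be interesting to find the worst-case error when the whole operator $K_0$ is prescribed, including its action on directions that $r_0$ does not excite.

We treat only gradient flow with the square loss, and we have not optimized the universal constants. Proposition~\ref{prop:quad} reduces the edge of the lazy regime to a quadratic model, but it does not say what that model learns.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Notation and overview}

We keep the notation of Section~\ref{sec:ideas}, and put
\[
q(t)=\|\bar r(t)\|=\sqrt{2\bar R(t)},\quad U(t)=\|\bar u(t)\|,\quad X(t)=U(t)+\|v(t)\|,\quad\Gamma(t)=\eps\int_0^tq .
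\]
If $A^\top r_0=0$, both flows are stationary and $\cE=0$, so both theorems are trivial. Assume from now on that $A^\top r_0\ne0$. Then $q>0$, and $U(t)>0$ for $t>0$. The function $\Phi$ is continuous, with $\Phi(0)=0$.

Call a time $T\in(0,\infty)$ \emph{$\delta$-admissible} if $\Phi(T)\le\delta\sqrt{\bar R(T)}$. After collecting facts about the linearized flow, we derive a differential inequality (Lemma~\ref{lem:lyap}) and integrate it up to an admissible time (Proposition~\ref{prop:main}). The remaining times are handled by monotonicity of the loss.

\subsection{Basic facts about the linearized flow}

\begin{lemma}\label{lem:lin}
For $0<s\le t$:
\begin{enumerate}
\item[(a)] $t\|\dot{\bar u}(t)\|\le U(t)$, $\ \frac st U(t)\le U(s)\le U(t)$, and $\ip{\bar u(s)}{\bar u(t)}\ge\frac stU(t)^2$;
\item[(b)] $\ip{\bar r(s)}{\bar r(t)}\ge q(t)^2$;
\item[(c)] $2S(t)\le U(t)^2\le4S(t)$;
\item[(d)] $\eps S(t)\le\Phi(t)$.
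\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi_t(\lambda)=\int_0^te^{-\lambda s}ds$. Then $\bar u(t)=A^\top\psi_t(K_0)r_0$, so
\[
\ip{\bar u(s)}{\bar u(t)}=\int\lambda\psi_s\psi_t\,d\mu,\qquad\|\dot{\bar u}(t)\|^2=\int\lambda(\partial_t\psi_t)^2d\mu .
\]
The map $t\mapsto\psi_t$ is increasing and concave, and vanishes at $0$. Thus $t\partial_t\psi_t\le\psi_t$ and $\frac st\psi_t\le\psi_s\le\psi_t$, which gives (a). Part (b) follows from $\ip{\bar r(s)}{\bar r(t)}=\int e^{-\lambda(s+t)}d\mu$.

For (c), note that $S'=-t\bar R'=t\|\dot{\bar u}\|^2$. Hence $(U^2)'=2\int\lambda\psi_t\partial_t\psi_t\,d\mu\ge2S'$. Direct integration gives
\[
4S(t)-U(t)^2=\int_{\lambda>0}2\lambda^{-1}e^{-2\lambda t}(e^{\lambda t}-1-\lambda t)\,d\mu\ge0 .
\]

For (d), the function $S(t)/t^2=\int_0^1s\,|\bar R'(st)|\,ds$ is nonincreasing, because $\bar R$ is convex and decreasing. So $S(t)\le\max(1,\bar\kappa(t))^2S(\tau(t))\le e^{\bar\kappa(t)}S(\tau(t))$. Now use $S\le I$.
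\end{proof}

Given a $\delta$-admissible time $T$ with $\delta\le1/50$, we write
\begin{equation}\label{eq:not}
\gamma=\eps q(T),\quad k=\gamma T,\quad\tau=\min(T,1/\gamma),\quad a=U(\tau),\quad W=ae^{\Gamma(T)} .
\end{equation}
Note that $k=\bar\kappa(T)$, $\tau=\tau(T)$, and $\Gamma'\ge\gamma$ on $[0,T]$.

\begin{lemma}\label{lem:adm}
For $t\le T$ we have $\gamma t\le\Gamma(t)\le\gamma t+\delta$. Moreover,
\[
\eps W\sqrt{I(\tau)}\le2.1\,\Phi(T),\qquad\eps W\sqrt\tau\le2.1\,\delta,\qquad\eps W^2\le12\,\Phi(T).
\]
\end{lemma}
\begin{proof}
For $s\le T$ we have $0\le q(s)-q(T)\le(\bar R(s)-\bar R(T))/q(T)$. By Lemma~\ref{lem:lin}(d), it follows that $0\le\Gamma(t)-\gamma t\le\eps S(T)/q(T)\le\delta$.

Lemma~\ref{lem:lin}(c) now gives $W\le2e^{k+\delta}\sqrt{S(\tau)}$, which implies the first displayed bound. The second follows from the first, since $I(\tau)\ge\tau\bar R(T)$.

For the third, it suffices to show that $W\le5.6\sqrt{I(\tau)}$. If $k\le1$, this holds because $2e^{1.02}<5.6$. If $k>1$, then $\eps\tau q(T)=1$, so $W=(\eps W\sqrt\tau)\sqrt\tau\,q(T)\le2.1\,\delta\sqrt{2I(\tau)}$.
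\end{proof}

\subsection{A differential inequality for weights and outputs}

\begin{lemma}\label{lem:lyap}
Let $\ell\ge0$. At almost every time at which $\|u\|\le\alpha\rho$,
\[
\frac d{dt}\Big(\|v\|^2+\min(t,\ell)\|\Delta\|^2\Big)\le\frac94\eps^2X^4+\frac\ell2\eps^2q^2X^2+2\eps qX\|v\| .
\]
\end{lemma}
\begin{proof}
Since $\|u\|\le X$, we have $\|B\|\le\eps X$ and $\|N(u)\|\le\eps X^2/2$. From $\dot v=B^\top\bar r-J^\top\Delta$ and $Jv=\Delta-N(u)+Bv$, we get
\begin{align*}
\tfrac d{dt}\|v\|^2&=-2\|\Delta\|^2+2\ip{N(u)-Bv}{\Delta}+2\ip{Bv}{\bar r}\\
&\le-2\|\Delta\|^2+\eps(X^2+2X\|v\|)\|\Delta\|+2\eps qX\|v\| .
\end{align*}
By \eqref{eq:key} and $t\|\dot{\bar u}\|\le U$,
\[
\tfrac d{dt}\big(\min(t,\ell)\|\Delta\|^2\big)\le\|\Delta\|^2+\tfrac\ell2\eps^2q^2X^2+2\eps XU\|\Delta\| .
\]
Add the two bounds, and use $-\|\Delta\|^2+3\eps X^2\|\Delta\|\le\frac94\eps^2X^4$.
\end{proof}

\subsection{Error bound at admissible times}

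\begin{proposition}\label{prop:main}
Let $T$ be $\delta$-admissible with $\delta\le1/50$, and assume one of the two hypotheses of Theorem~\ref{thm:upper}. For all $t\le T$,
\begin{align}
\|v(t)\|&\le13\,\delta\,ae^{\Gamma(t)}+(e^{\Gamma(t)}-1)U(t),\label{eq:v}\\
\|\Delta(t)\|&\le100\,\Phi(T)\,e^{-\gamma(T-t)}.\label{eq:Delta}
\end{align}
\end{proposition}
\begin{proof}
\emph{Step 1: the weights.} Let $t_1\le T$ be maximal such that $X\le2ae^\Gamma$ on $[0,t_1]$. We first check that $\|u\|\le\alpha\rho$ on this interval. Under the first hypothesis, this follows from \eqref{eq:move}. Under the second, Lemma~\ref{lem:adm} gives
\[
\|u\|^2\le4W^2\le48\,\Phi(T)/\eps\le\sqrt{R_0}/\eps\le\alpha^2\rho^2 .
\]

Lemma~\ref{lem:lyap} with $\ell=0$ shows that $f=e^{-\Gamma}\|v\|$ satisfies, on $[0,t_1]$,
\[
(f^2)'\le36\,\eps^2a^4e^{2\Gamma}+2\,\Gamma'e^{-\Gamma}Uf .
\]
Since $\Gamma'\ge\gamma$, we have $\int_0^Te^{2\Gamma}\le\tau e^{2\Gamma(T)}$. Lemmas~\ref{lem:gron} and~\ref{lem:adm} then give, for $t\le t_1$,
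\begin{equation}\label{eq:boot}
e^{-\Gamma(t)}\|v(t)\|\le6a\,\eps W\sqrt\tau+\int_0^t\Gamma'e^{-\Gamma}U\le13\,\delta a+\int_0^t\Gamma'e^{-\Gamma}U .
\end{equation}
By Lemma~\ref{lem:lin}(a), $U(t)\le\hat U(t):=a\max(1,\gamma t)$ on $[0,T]$. Integrating by parts and using $\Gamma(s)\ge\gamma s$, we find
\[
e^{-\Gamma(t)}\hat U(t)+\int_0^t\Gamma'e^{-\Gamma}\hat U=a+\int_0^te^{-\Gamma}\hat U'\le(1+e^{-1})a .
\]
Hence $e^{-\Gamma}X\le(13\delta+1+e^{-1})a<1.7a$ on $[0,t_1]$. By continuity, $t_1=T$. Since $U$ is nondecreasing, \eqref{eq:boot} implies \eqref{eq:v}.

\emph{Step 2: the outputs.} Fix $t\in(0,T]$. Put $\ell=\min(t,\tau)$, $W_t=ae^{\Gamma(t)}$ and $\omega(s)=e^{-\gamma(t-s)}$. By Step 1, $X(s)\le2W_t\,\omega(s)$ for $s\le t$. We have $0\le\omega\le1$ on $[0,t]$ and $\int_0^t\omega\le\ell$. As $q$ is nonincreasing, this implies
\[
\int_0^tq^2\omega\le\int_0^\ell q^2\le2I(\tau),\qquad\text{and hence}\qquad\int_0^tq\,\omega\le\sqrt{2\ell I(\tau)} .
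\]
Apply Lemma~\ref{lem:gron} to the inequality of Lemma~\ref{lem:lyap}, with $f(s)^2=\|v(s)\|^2+\min(s,\ell)\|\Delta(s)\|^2$ and $Q=\eps qX$. We obtain
\[
\sqrt\ell\,\|\Delta(t)\|\le\big(36\,\eps^2W_t^4\ell+4\,\eps^2W_t^2I(\tau)\ell\big)^{1/2}+2\eps W_t\sqrt{2\ell I(\tau)} .
\]
Therefore $\|\Delta(t)\|\le6\eps W_t^2+5\eps W_t\sqrt{I(\tau)}$. Finally $W_t\le We^{-\gamma(T-t)}$, and Lemma~\ref{lem:adm} gives \eqref{eq:Delta}.
\end{proof}

\subsection{Extension to all times}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a finite $t\in(0,T]$. If $t$ is $\frac1{50}$-admissible, then \eqref{eq:Delta} gives $\|\Delta(t)\|\le100\,\Phi(t)\le100\,\cE(T)$.

Otherwise, by continuity there is $t_*\in(0,t)$ with $\Phi(t_*)=\frac1{50}\sqrt{\bar R(t_*)}$. In particular $\Phi(t_*)\le\cE(T)$. Both residual norms are nonincreasing, so
\[
\|\Delta(t)\|\le\|r(t_*)\|+q(t_*)\le2q(t_*)+\|\Delta(t_*)\|\le(100\sqrt2+100)\,\Phi(t_*)\le250\,\cE(T).\qedhere
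\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Reduction and common estimates}

Fix $\delta=10^{-4}$, and assume $T>0$. Choose a finite $t\le T$ with $\min(\Phi(t),\sqrt{\bar R(t)})\ge\cE(T)/2$. If $t$ is $\delta$-admissible, put $T'=t$. Otherwise choose $T'\in(0,t)$ with $\Phi(T')=\delta\sqrt{\bar R(T')}$. In both cases $\Phi(T')\ge\delta\,\cE(T)/2$. We may therefore assume that $T$ is $\delta$-admissible, and look for a model with $\err(T)\gtrsim\Phi(T)$. Here and in the next two subsections, implied constants are universal. We use the notation \eqref{eq:not}.

Put $t_0=\tau/10$ and $a_0=U(t_0)\ge a/10$. Define the unit vector $g=\bar r(T)/q(T)$ and the coordinate $x=\ip{u}{\bar u(t_0)}/a_0$ of a point $u\in\R^p$. Each of our models is a map $F(u,z,\zeta)$ from $\R^{p+2}$ to $\cF\oplus\R$, with $F(0)=0$ and $DF$ globally $\eps$-Lipschitz. We take $h(w)=\alpha^{-1}F(\alpha w)$, $w_0=0$ and $y^*=(r_0,0)$. The linear part of $F$ will be $(Au,0)$ or $(Au,\zeta/\sqrt\tau)$. In either case the linearized flow is $(\bar u,0,0)$, with residual $(\bar r,0)$, as the theorem requires.

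Proposition~\ref{prop:main} applies to any such model and yields two estimates. For $t\le t_0$ we have $e^{\Gamma(t)}\le e^{0.1+\delta}\le1.11$, so \eqref{eq:v} gives $\|v(t)\|\le a_0/4$. By Lemma~\ref{lem:lin}(a),
\begin{equation}\label{eq:seed}
x(t)\ge a_0/2-a_0/4\ge a/40\qquad\text{for }t\in[t_0/2,t_0],
\end{equation}
an interval of length $\tau/20$.

Next let $\chi(t)=\eps\ip{(g,0)}{r(t)}$. Lemma~\ref{lem:lin}(b), \eqref{eq:Delta} and $\eps\Phi(T)\le\delta\gamma$ give $\chi(t)\ge\gamma(1-0.01e^{-\gamma(T-t)})$. Hence, for $0\le s\le t\le T$,
\begin{equation}\label{eq:rate}
\chi(t)\ge\gamma/2,\qquad\int_s^t\chi\ge\gamma(t-s)-0.01 .
\end{equation}

\subsection{Three models}

\paragraph{Model 1}
Let $F=(Au,\frac\eps2x^2)$. The last coordinate of $\Delta$ is $\frac\eps2x^2$, so \eqref{eq:seed} gives
\begin{equation}\label{eq:m1}
\err(T)\gtrsim\eps a^2 .
\end{equation}

The other two models have the form
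\[
F(u,z,\zeta)=\big(Au+\eps\,\phi(x,z,\zeta)\,g,\ \zeta/\sqrt\tau\big),
\]
where $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla\phi$ is $1$-Lipschitz. The new weights then obey
\[
\dot z=\chi\,\partial_z\phi,\qquad\dot\zeta=-\zeta/\tau+\chi\,\partial_\zeta\phi .
\]
With $Z=\max_{[0,T]}|\zeta|$, the last coordinate of $\Delta$ shows that $\err(T)\ge Z/\sqrt\tau$.

\paragraph{Model 2}
Let $\phi=-\frac14(x-\zeta)_+^2$, where $s_+=\max(s,0)$. Then $\partial_\zeta\phi=\frac12(x-\zeta)_+$. Integrate $\dot\zeta$ over $[t_0/2,t_0]$, using \eqref{eq:seed} and \eqref{eq:rate}:
\[
2Z\ge\frac\tau{20}\Big(-\frac Z\tau+\frac\gamma4\Big(\frac a{40}-Z\Big)\Big).
\]
Since $\gamma\tau\le1$, this gives $Z\ge\gamma\tau a/6600$. Therefore
\begin{equation}\label{eq:m2}
\err(T)\gtrsim\gamma a\sqrt\tau .
\end{equation}

\paragraph{Model 3}
Suppose that $k\ge2$, so that $\gamma\tau=1$ and $T\ge2\tau$. Let
\[
\phi=\tfrac12z^2-\tfrac18(x-z)_+^2-\tfrac18(z-\zeta-b)_+^2,\qquad b=\frac{a\,e^{k-2}}{6400}.
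\]
This function is $C^1$ and piecewise quadratic. The Hessian of the first term is positive semidefinite with norm $1$. Each subtracted term has a positive semidefinite Hessian of norm at most $\frac12$. So the Hessian of $\phi$ has eigenvalues in $[-1,1]$ on every piece, and $\nabla\phi$ is $1$-Lipschitz. The dynamics are
\[
\dot z=\chi\big(z+\tfrac14(x-z)_+-\tfrac14(z-\zeta-b)_+\big),\qquad\dot\zeta=-\zeta/\tau+\tfrac14\chi\,(z-\zeta-b)_+ .
\]
On $[0,T]$ we have $\dot\zeta\ge-\zeta/\tau$, so $\zeta\ge0$. Thus $(z-\zeta-b)_+\le z_+$ and $\dot z\ge\chi\min(z,0)$, so $z\ge0$. It follows that
\begin{equation}\label{eq:z}
\dot z\ge\chi\big(\tfrac34z+\tfrac14(x-z)_+\big)\ge\tfrac\gamma8\max(3z,x)\ge0 .
\end{equation}

\emph{Seeding.} By \eqref{eq:seed} and \eqref{eq:z}, $z(t_0)\ge\frac\tau{20}\cdot\frac\gamma8\cdot\frac a{40}=a/6400$.

\emph{Growth.} Suppose that $z(T-\tau)<b$. Since $z$ is nondecreasing, $(z-\zeta-b)_+=0$ on $[t_0,T-\tau]$, and so $\dot z\ge\chi z$ there. By \eqref{eq:rate}, $z(T-\tau)\ge ae^{k-1.11}/6400>b$, a contradiction. Hence $z(T-\tau)\ge b$.

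\emph{Readout.} By \eqref{eq:z}, $z-b\ge\frac3{16}b$ on $[T-\tau/2,T]$. Integrating $\dot\zeta$ over this interval gives
\[
Z\ge\frac\tau2\Big(-\frac Z\tau+\frac\gamma8\Big(\frac{3b}{16}-Z\Big)\Big),
\]
so $Z\ge3b/400$. As $1/\sqrt\tau=\gamma\sqrt\tau$, we conclude that
\begin{equation}\label{eq:m3}
\err(T)\gtrsim e^k\gamma a\sqrt\tau .
\end{equation}

\subsection{Choice of model}

Recall that $S(\tau)\le a^2/2$. If $k\le1$, then $\tau=T$ and $I(T)=S(T)+T\bar R(T)$. Hence $\Phi(T)\le\frac e2(\eps a^2+\gamma a\sqrt\tau)$, and \eqref{eq:m1} or \eqref{eq:m2} gives the claim.

If $k>1$, then $1/\eps=\tau q(T)$, and Lemma~\ref{lem:lin}(d) gives $S(T)\le\delta\tau q(T)^2$. Therefore $I(\tau)\le\tau\bar R(T)+S(T)\le\tau q(T)^2$, and so $\Phi(T)\le e^k\gamma a\sqrt\tau$. We use \eqref{eq:m2} if $k\le2$ and \eqref{eq:m3} otherwise. This proves Theorem~\ref{thm:lower}.\qed

\subsection{A fixed model that attains the horizon}\label{app:example}

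Let $\phi(x,z)=\frac12z^2-\frac18(x-z)_+^2$ and $h(w)=(w_1,L\phi(w_1,w_2))$, with $w_0=0$ and $y^*=(1,1)$. Then $F(x,z)=(x,\eps\phi(x,z))$, and the linearized output is $(1-e^{-t},0)$. Thus $R_\infty=\frac12$ and $T_\alpha=\alpha\log\alpha/(2L)$.

Suppose that $\eps\le1$, $T\ge1+1/\eps$ and $\err(T)\le\frac14$. On $[0,T]$ we then have $|\eps\phi|\le\frac14$ and $x\le\frac54$, and $x\ge\frac14$ once $t\ge1$. The equation
\[
\dot z=\eps(1-\eps\phi)\big(z+\tfrac14(x-z)_+\big)
\]
gives $z\ge0$ and $z(1+1/\eps)\ge3/64$. The quantity $s=\eps z^2/2$ satisfies $\eps\phi\le s\le\frac14+\frac{25}{128}<\frac12$. Hence $\dot s\ge2\eps s(1-s)$. So $\log\frac s{1-s}$ is negative, grows at rate at least $2\eps$, and exceeds $\log(\eps/1000)$ at time $1+1/\eps$. This forces
\[
T\le1+\frac1\eps+\frac1{2\eps}\log\frac{1000}\eps=T_\alpha+O(\alpha).
\]

\section{Deferred proofs}

\subsection{Proof of Corollary~\ref{cor:rates}}

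For $t$ bounded away from $0$,
\[
\bar R(t)-R_\infty\lesssim t^{-\beta},\qquad S(t)\asymp t^{1-\beta},\qquad I(t)\asymp tR_\infty+t^{1-\beta}.
\]
For the lower bound on $S$ when $\beta<1$, use $S(t)\ge\eta t\,(\bar R(\eta t)-\bar R(t))$ with a small constant $\eta$ and large $t$. The other estimates follow from monotonicity and integration. Times $t\le1$ contribute only $\Phi(t)\lesssim1/\alpha$.

Suppose that $R_\infty=0$, and let $t_1=\alpha^{2/(2-\beta)}$. For $1\le t\le t_1$ we have $\bar\kappa(t)\lesssim t^{1-\beta/2}/\alpha\le1$. So $\tau(t)\asymp t$ and $\Phi(t)\asymp t^{1-\beta}/\alpha$. For $t\ge t_1$,
\[
\sqrt{\bar R(t)}\lesssim t_1^{-\beta/2}=t_1^{1-\beta}/\alpha=\alpha^{-\beta/(2-\beta)} .
\]
This proves the upper bound. For the lower bound, evaluate \eqref{eq:E} at $t=\min(T,t_1)$ if $\beta<1$, and at $t=1$ if $\beta=1$.

Suppose that $R_\infty>0$. Put $\nu=L\sqrt{2R_\infty}$ and $G(t)=\alpha^{-1}\min(t,\alpha)^{1-\beta/2}e^{\nu t/\alpha}$. For $t\ge1$,
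\[
\bar R(t)\asymp1,\qquad\tau(t)\asymp\min(t,\alpha),\qquad0\le\bar\kappa(t)-\nu t/\alpha\lesssim t^{1-\beta}/\alpha .
\]
Thus $\Phi(t)\gtrsim G(t)$. If $G(t)\le1$, then $t\le\alpha\log\alpha/\nu$, so $t^{1-\beta}/\alpha\lesssim1$ and $\Phi(t)\asymp G(t)$. Hence $\min(\Phi,\sqrt{\bar R})\asymp\min(G,1)$ for $t\ge1$. The claim follows because $G$ is increasing.\qed

\subsection{Proof of Corollary~\ref{cor:edge}}

Let $T=C\alpha$, so that $\eps T=CL$ and $\kappa$ is bounded. By Lemma~\ref{lem:lin}(c),
\[
\frac{S(T)}T\asymp\frac{U(T)^2}T\asymp\int\min\Big(\lambda T,\frac1{\lambda T}\Big)\,d\mu(\lambda).
\]
Since $\mu$ has bounded mass, the spectral condition is equivalent to $S(T)/T\to0$. If this holds, then $\cE(T)\le\eps e^{\sqrt2\kappa}\sqrt{TR_0S(T)}\to0$.

Conversely, let $t_*\le T$ be maximal with $\eps S(t_*)\le\cE(T)$. For $t\in(t_*,T]$, Lemma~\ref{lem:lin}(d) gives $\Phi(t)>\cE(T)$, and therefore $\bar R(t)\le\cE(T)^2$. Hence
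\[
S(T)=S(t_*)+\int_{t_*}^Tt\,|\bar R'(t)|\,dt\le\cE(T)/\eps+T\cE(T)^2 .
\]
So $\cE(T)\to0$ implies $S(T)/T\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:quad}}

Define $\tilde F,\tilde u,\tilde r,\tilde J$ from $\tilde h$ as in Section~\ref{sec:ideas}. In this proof, $v=u-\tilde u$, $B=J-\tilde J$ and $\Delta=\tilde r-r$. By \eqref{eq:move}, both flows stay in the ball of radius $\ell=\sqrt{TR_0}$. On this ball,
\[
\|DF-D\tilde F\|\le\eta:=L_2\ell^2/(2\alpha^2),\qquad\|F-\tilde F\|\le\eta\ell .
\]
The vector $H=F(u)-F(\tilde u)$ therefore satisfies
\[
\|H-\Delta\|\le\eta\ell,\qquad\|Jv-H\|\le\tfrac\eps2\|v\|^2,\qquad\|\tilde Jv-H\|\le\tfrac\eps2\|v\|^2+\eta\|v\| .
\]
Both residuals have norm at most $q_0=\sqrt{2R_0}$, and $-\ip H\Delta\le\eta^2\ell^2/4$. So
\[
\tfrac12\tfrac d{dt}\|v\|^2=\ip{Jv}r-\ip{\tilde Jv}{\tilde r}\le\tfrac14\eta^2\ell^2+q_0(\eps\|v\|^2+\eta\|v\|).
\]
Lemma~\ref{lem:gron}, applied to $f=e^{-\eps q_0t}\|v\|$, gives $f(t)\le\eta\ell\sqrt T+\frac\eta\eps(1-e^{-\eps q_0t})$. Since $\eps\ell\sqrt T=\kappa$ and $\eps q_0T=\sqrt2\kappa$, we get
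\[
\|B\|\le\eps\|v\|+\eta\le\eta(1+\kappa)e^{\sqrt2\kappa}\quad\text{on }[0,T].
\]
The derivation of \eqref{eq:key} did not use that $A$ is constant in time. It therefore holds with $\tilde J,\tilde r,\tilde u$ in place of $A,\bar r,\bar u$. Lemma~\ref{lem:gron} and \eqref{eq:move} give $\|\Delta(T)\|\le2\ell\sup_{[0,T]}\|B\|$, which is the claimed bound.\qed

\subsection{Proof of Corollary~\ref{cor:nn}}\label{app:nn}

We use the usual sampling argument for random features \cite{RR}. Define $u^*$ by $u_i^*=s_i\,b(w_i(0))/\sqrt m$. Then $Au^*$ is an average of $m/2$ independent unbiased estimates of $f^*$. So $\E\|u^*\|^2\le M^2$ and $\E\|Au^*-f^*\|^2\le2M^2/m$.

For every $u$ we have $R(Au)=R^*+\frac12\|Au-f^*\|^2$, so $\bar R\ge R^*$. By convexity, $\frac12\frac d{dt}\|\bar u-u^*\|^2\le R(Au^*)-\bar R(t)$. Integrating gives
\[
\int_0^m(\bar R-R^*)\le\tfrac12\|u^*\|^2+\tfrac m2\|Au^*-f^*\|^2 .
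\]
By Markov's inequality, the right side is at most $V=3M^2/(2\eta)$ with probability at least $1-\eta$. On this event, for $0<t\le m$,
\[
S(t)\le V,\quad I(t)\le V+R^*t,\quad\bar R(t)\le R^*+V/t,\quad\bar\kappa(t)\le t\sqrt{2R^*/m}+\sqrt{2V}.
\]
Hence $\Phi(t)\le e^{\sqrt{2V}}\sqrt{V(V+R^*t)/m}\;e^{t\sqrt{2R^*/m}}$ for $t\le m$. For $t\ge m$ we have $\bar R(t)\le R^*+V/m\le(V+R^*t)/m$. These two estimates bound $\cE(T)$ as required, and Theorem~\ref{thm:upper} completes the proof.\qed

\end{document}
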